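# The time–space trade-off of monotone model checking for ATL⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATL⁺ with perfect recall can be model checked in polynomial space. It can also be model checked in time $2^{O(k)}$ times a polynomial, where $k$ bounds the number of temporal goals under one strategic quantifier. We determine how the two resources trade off for monotone programs, that is, straight-line programs using only conjunction and disjunction. Fix $\varepsilon>0$ and let $\log k\le\ell\le k/c_\varepsilon$. Up to polynomial factors, the optimal time with $2^\ell$ registers lies between $(k/\ell)^{(1-\varepsilon)k}$ and $(k/\ell)^{(1+\varepsilon)k}$. The lower bound uses no complexity assumption, and it holds for a conjunction of $k$ eventualities on two-agent models of size polynomial in $k$. We prove the same lower bound for a class of tableau-like derivations that may be built adaptively and may store lemmas.

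**Keywords:** Alternating-time temporal logic, model checking, monotone circuits, tableaux, time–space trade-offs.

## 1 Introduction

The logics of the ATL family [1] describe what coalitions of agents can enforce. In ATL⁺ a strategic quantifier governs a Boolean combination of temporal goals, as in
$$\varphi_k=\langle\!\langle1\rangle\!\rangle(\Diamond p_1\wedge\dots\wedge\Diamond p_k).$$
With perfect recall, its model checking problem is PSPACE-complete [5, 12].

Two kinds of algorithms are known. One tabulates the result for every set of pending goals. This takes time $2^{O(k)}$ times a polynomial, and as much space; see [9, 4] for $\varphi_k$. The other searches depth-first in polynomial space, and solves the same subproblems many times. Cerrito [6] proposed an on-the-fly tableau calculus that is explored depth-first. She stresses that only the current branch is stored, and leaves open whether the procedure is optimal. This raises a question about more than one calculus: how much time must a model checker pay for the memory it saves?

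*In this work we answer this question for monotone programs, including the leading constant of the exponent.* Such a program starts from the truth values of the literals of the formula and combines them by a fixed sequence of conjunctions and disjunctions. Its intermediate results need not correspond to subformulae. Tabulation, fixpoint iteration and recursive halving are examples. For fixed $\varepsilon>0$ and $\log k\le\ell\le k/c_\varepsilon$ we prove the following.

- Every ATL⁺ formula in negation normal form with at most $k$ goals per quantifier can be checked monotonically in space $2^\ell$ and time $(k/\ell)^{(1+\varepsilon)k}$, up to polynomial factors (Theorem 1).
- On some game structures of size polynomial in $k$, every monotone program for $\varphi_k$ with $2^\ell$ registers needs time $(k/\ell)^{(1-\varepsilon)k}$ (Theorem 2).

For monotone programs, therefore, polynomial space costs time $(k!)^{1-\varepsilon}$, and time $2^{O(k)}$ costs space $2^{\Omega(k)}$.

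An on-the-fly procedure chooses its next step according to what it has seen, which a straight-line program cannot do. We therefore also prove the lower bound for adaptive clause derivations that store at most $2^\ell$ clauses (Theorem 3). We claim no lower bound for unrestricted algorithms, since that would separate P from PSPACE.

Section 2 defines the logic and the two cost models. Section 3 presents the algorithm and the hard models, and Section 4 gives examples. The proofs are in Section 5, and Section 6 discusses related work.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Definition 1 (Concurrent game model).** A *frame* consists of finitely many agents and states, a finite non-empty set of actions for each agent at each state, and a successor state for each state and joint action. A *concurrent game model* (CGM) is a frame with a labelling of its states by sets of atoms. It is *turn-based* if at each state at most one agent has a choice.

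### 2.1 Syntax and semantics

As in [6], formulae are in negation normal form. With $l$ a literal or a truth constant and $A$ a coalition, state and path formulae are given by
$$\varphi::=l\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\Phi\mid[[A]]\Phi,$$
$$\Phi::=\varphi\mid\bigcirc\varphi\mid\Box\varphi\mid\varphi\,\mathsf U\,\varphi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi.$$
Path formulae of the first four forms are *goals*, so every $\Phi$ is a positive Boolean combination of goals. We write $\Diamond\varphi$ for $\top\,\mathsf U\,\varphi$.

Goals have their usual meaning on infinite plays. A *strategy* of $A$ maps each history to a move of $A$. A *co-strategy* maps each history and move of $A$ to an answer of the other agents. The formula $\langle\!\langle A\rangle\!\rangle\Phi$ holds at $s$ if some strategy makes all compliant plays from $s$ satisfy $\Phi$. The formula $[[A]]\Phi$ is interpreted likewise with co-strategies. For a quantifier $Q$, let $\mathrm{Pre}_Q(Z)$ be the set of states from which its owner can force the next state into $Z$.

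### 2.2 Measuring time and space

**Definition 2 (Monotone program).** A *monotone program* has $S$ one-bit registers, initially 0, and a sequence of $T$ instructions. Each instruction assigns to a register a constant, an input, or the conjunction or disjunction of two registers. The last value assigned is the output, and $T$ is the *length*.

A program *checks* $\varphi$ at a state $s$ of a given frame if, for every labelling, it outputs the truth value of $\varphi$ at $s$. Its inputs are the truth values, at all states, of the literals occurring in $\varphi$. The program may depend arbitrarily on the frame and on $\varphi$.

For the second cost model, fix a CGM. An *assertion* $s\vdash\Psi$ consists of a state and an arbitrary set $\Psi$ of plays from it. It is true if agent 1 can enforce $\Psi$ from $s$. A *clause* is a finite set of assertions, read disjunctively. We may obtain $s\vdash\Psi$ by one of three *elementary steps*, all of which preserve truth.

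- *Axiom:* $\Psi$ contains all plays from $s$.
- *Weakening:* we are given $s\vdash\Psi'$ with $\Psi'\subseteq\Psi$.
- *Unfolding:* agent 1 has an action at $s$ such that, for each successor $s'$ possible under it, we are given some $s'\vdash\Psi'$ with $s\Psi'\subseteq\Psi$.

**Definition 3 (Derivation).** A *derivation* starts with an empty store. At each step it adds one clause and may delete others. The new clause must satisfy the following condition: however one selects an assertion from each stored clause, some member of the new clause follows from the selected ones by one elementary step. A derivation *of* $\langle\!\langle1\rangle\!\rangle\Phi$ *at* $s$ ends with the clause $\{s\vdash\Psi\}$, where $\Psi$ is the set of plays from $s$ satisfying $\Phi$.

This definition is modelled on the rules of [6] for $\varphi_k$, read from conclusions to premise. It places no restriction on the order of the steps, the size of clauses, or the path properties used as lemmas.

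## 3 Our Approach to Trading Time for Space

### 3.1 Global overview of our algorithm

State subformulae are evaluated from the inside out, so it suffices to treat $Q\Phi$ when the sets $\|\chi\|$ of states satisfying its proper state subformulae are known.

We may assume that the goals of $\Phi$ have the form $\chi_i\,\mathsf U\,\psi_i$ or $\Box\chi_i$, for $i\in[k]$. Indeed, a state formula $\psi$ is $\bot\,\mathsf U\,\psi$. After adding to the states a position counter that stops at 2, the goal $\bigcirc\psi$ is $(pos=0)\,\mathsf U\,(pos=1\wedge\psi)$.

A *status* $\sigma$ leaves each goal *open* or *closes* it with $\top$ or $\bot$. Let $\Phi[\sigma]$ result from substituting these constants, and let $W_\sigma=\|Q\Phi[\sigma]\|$. Put
$$E_\sigma=\bigcup_{i\text{ open}}W_{\sigma[i:=\bot]}\ \cup\bigcup_{i\text{ open until}}\big(\|\psi_i\|\cap W_{\sigma[i:=\top]}\big),\qquad C_\sigma=\bigcap_{i\text{ open}}\|\chi_i\|,$$
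$$F_\sigma(Z)=E_\sigma\cup\big(C_\sigma\cap\mathrm{Pre}_Q(Z)\big).$$
Call $\sigma$ *patient* if $\Phi[\sigma]$ becomes true when its open boxes are made true and its open untils false. Lemma 1 shows that $W_\sigma$ is the greatest fixpoint of $F_\sigma$ if $\sigma$ is patient, and the least fixpoint otherwise.

The algorithm has a parameter $j\ge1$. The procedure $\mathrm{Solve}(\sigma)$ allocates a table for the statuses obtained from $\sigma$ by closing at most $j$ further goals. It fills the entries with exactly $j$ further closed goals by recursive calls, one after another. It fills the other entries by fixpoint iteration, the most closed first. It then returns $W_\sigma$ and frees the table.

### 3.2 Eventualities as rewritable memory

In our hard models agent 1 is called Eve and agent 2 Adam. Most atoms serve as *cells*. A cell is *marked* once the play has visited it, and it can never be unmarked.

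A *register* of the game is a set of cells, each with a *weight* in a finite abelian group. Its *content* is the sum of the weights of its marked cells. It supports two operations.

- *Write.* Eve chooses a prescribed number of cells of the register. For each, the play passes through a state labelled by that atom alone.
- *Read.* Eve lists, in strictly increasing order, as many cells of the register as she has chosen in all its writes so far. The frame adds up their weights, and the sum is the result. Adam may *challenge* any listed cell $p$, which sends the play to a sink labelled by all atoms except $p$. If Eve cannot complete her list, the play goes to an unlabelled sink.

For the objective of $\varphi_k$, Eve wins a challenge exactly when the cell is marked. The number of marked cells is at most the length of the list. Hence a list with no unmarked cell is exactly the set of marked cells, and the read returns the content.

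### 3.3 A system of local constraints

Let $h\ge2$, and let $q$ be a power of two. Take a field $\mathbb F$ of characteristic 2 such that $w=|\mathbb F|-1$ satisfies $32h^3q\le w\le64h^3q$.

Consider a layered graph with a root $u_0$ at level 0 and $w$ nodes at each of the levels $1,\dots,h+1$. In each of these levels the nodes $v$ have distinct *names* $\bar v\in\mathbb F\setminus\{0\}$. Every node has an edge to every node of the next level. Nodes of level $h+1$ are *leaves*. A *path* goes from the root to a leaf, and a *stem* is a path without its leaf.

We introduce an unknown $\mu$, an unknown $\xi_u$ for each node, and unknowns $\lambda_{uv},\beta_{uv},\mu_{uv}$ for each edge. The equations are
$$\mu\,\xi_{u_0}=1,\qquad (L_{uv})\ \ \lambda_{uv}(\xi_u+\bar v)=1+\beta_{uv},\qquad (R_{uv})\ \ \mu_{uv}\,\xi_v=\beta_{uv},$$
and $\xi_v=0$ for every leaf $v$.

Think of $\xi_u$ as a pointer, with 0 as the null pointer. The root has a non-null pointer. If $\xi_u=\bar v$, then $(L_{uv})$ and $(R_{uv})$ force $\xi_v\ne0$. So the system has no solution.

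Now replace each unknown by the sum of $q$ *variables*, its *shares*. Each equation has degree at most 2. It therefore becomes $\sum_{i,j\in[q]}c_{ij}=0$, where the *charge* $c_{ij}$ depends only on shares numbered $i$ or $j$. Give the equation its own $q\times q$ grid graph, with one new variable on each edge. At each vertex $(i,j)$ put the *constraint* that the variables on the incident edges sum to $c_{ij}$. A constraint involves at most ten variables. Let $V$ be the set of all variables.

We partition $V$ in two ways.

- *Strand* $j$ consists of all $j$-th shares and, in each grid, the horizontal edges of row $j$ and the vertical edges of column $j$.
- Each variable is *owned* by a node. Node $u$ owns the shares of $\xi_u$. For an edge $uv$, node $u$ owns the shares of $\lambda_{uv}$ and the grid of $(L_{uv})$, while $v$ owns the shares of $\beta_{uv},\mu_{uv}$ and the grid of $(R_{uv})$. The root owns the shares of $\mu$ and the grid of the root equation. Each leaf owns the grid of its leaf equation.

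### 3.4 The hard frame

Let $n\ge2$ be a power of two, and put $B=q\log n$. Eve will give *colours* in $[n]$ to variables. The memory of the game has two *blocks* of $B$ bits, stored in registers, and a *scratch area* of $6B$ bits. Each scratch bit is a register with two cells, of weights $0,1\in\mathbb Z_2$, which is written at most once by choosing one cell.

The play starts at the root and proceeds as follows.

1. At node $v$, Eve writes colours for the shares of $\xi_v$ in the block given by the parity of the level of $v$. If she came from $u$, the colours for $\xi_u$ remain in the other block.
2. Adam moves to a node of the next level, and step 1 is repeated, or he starts an *audit*. At a leaf he must audit.
3. In an audit, Eve writes in the scratch area colours for the shares of $\lambda_{uv},\beta_{uv},\mu_{uv}$. Adam selects $(L_{uv})$, $(R_{uv})$ or, if $v$ is a leaf, its leaf equation. At the root, she colours the shares of $\mu$ and he selects the root equation.
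4. Starting from the whole grid of that equation, the current rectangle is halved across its longer side. Eve writes in the scratch area colours for the edges between the halves, and Adam keeps one half. After fewer than $3q$ edges in total, one vertex remains, with its constraint $\kappa$.
5. The colours $\gamma$ of the variables of $\kappa$ are read, and the play ends in a sink $(\kappa,\gamma)$.

Given bits $x_{\kappa,\gamma}$, label the sink $(\kappa,\gamma)$ by all atoms if $x_{\kappa,\gamma}=1$, and by none otherwise. States whose labels have not been specified carry no atom. We shall use fewer than $k$ cells, so Eve loses in an unlabelled sink.

Let $f(x)$ be the truth value of $\varphi_k$ at the initial state. A monotone program checking $\varphi_k$ on this frame becomes a program for $f$ when its inputs are replaced by constants and by the $x_{\kappa,\gamma}$.

Two families of inputs will be used.

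- For a colouring $a:V\to[n]$, let $x^a_{\kappa,\gamma}=1$ iff $\gamma$ agrees with $a$.
- For $y:V\times[n]\to\mathbb F$, let $x^y_{\kappa,\gamma}=1$ iff giving each variable $e$ of $\kappa$ the value $y(e,\gamma(e))$ satisfies $\kappa$.

## 4 Some examples

**Example 1 (One agent).** With a single agent, let $M_A$ be the Boolean matrix saying which pairs of states are joined by a finite path visiting all atoms of $A$. For $|A|\ge2$,
$$M_A=\bigvee_{A'\subset A,\ |A'|=\lfloor|A|/2\rfloor}M_{A'}M_{A\setminus A'}.$$
This recursion, in the style of [13], checks $\varphi_k$ monotonically in polynomial space and in time $4^k$ times a polynomial. With an opponent, Eve cannot in general announce which goals she will meet first. Theorem 2 shows that no monotone method avoids this difficulty.

**Example 2 (Rewriting).** Take two banks of cells, each with all the weights of $\mathbb Z_m$. To add $a$ to the content, Eve may mark weight $z$ in the first bank and $a-z$ in the second, for any $z$. This freedom lets her spread her marks evenly. Lemma 2 shares one such free choice among many digits, so that almost every marked cell carries a full digit.

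**Example 3 (The model $\mathcal N_k$).** This model has $O(k^2)$ states and $k$ rounds, numbered $r=0,\dots,k-1$. The initial state $d_{0,0}$ is unlabelled. From a state $d_{r,*}$, Adam *proposes* some $i\in[k]$ by moving to an unlabelled state $e_{r,i}$. Eve has two answers.

- She *objects*, moving to a sink labelled by all atoms except $p_i$.
- She *accepts*, moving to the state $d_{r+1,i}$, labelled $\{p_i\}$.

The states $d_{k,i}$ are sinks. The formula $\varphi_k$ holds at $d_{0,0}$, because Eve can object exactly when Adam repeats a proposal. This is the model used in Theorem 3.

## 5 Properties of the constructions

### 5.1 Some basic properties

**Lemma 1.** $W_\sigma$ is the greatest fixpoint of $F_\sigma$ if $\sigma$ is patient, and its least fixpoint otherwise.

*Proof.* Since $\Phi$ is positive, $E_\sigma\subseteq W_\sigma$. Suppose a play stays in $C_\sigma$ before a suffix that satisfies $\Phi[\sigma]$. Then it satisfies every open goal that the suffix does, so it satisfies $\Phi[\sigma]$. If $\sigma$ is patient, a play staying in $C_\sigma$ forever also satisfies $\Phi[\sigma]$. From the indicated fixpoint the owner of $Q$ can force a play of one of these kinds. So the fixpoint is contained in $W_\sigma$.

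Conversely, let $s\in W_\sigma\setminus E_\sigma$. No open until has $\psi_i$ true at $s$, since otherwise $s\in\|\psi_i\|\cap W_{\sigma[i:=\top]}$. It follows that every open goal has $\chi_i$ true at $s$, since otherwise it fails on all plays from $s$ and $s\in W_{\sigma[i:=\bot]}$. So deleting the first state of a play from $s$ changes the truth of no open goal, and a winning strategy remains winning after one step.

Thus $W_\sigma\subseteq F_\sigma(W_\sigma)$, which settles the patient case. In the other case, a compliant play that avoids $E_\sigma$ would satisfy all open boxes and no open until, and would be losing. So a winning strategy forces $E_\sigma$ through $C_\sigma$, and $s$ is in the least fixpoint. ∎

**Lemma 2.** Let $0<\delta<1$, $d=\lceil1/\delta\rceil$, $m\ge2$ and $t\ge\delta^{-2}m\ln((d+1)m)$. There is a register over $\mathbb Z_m^d$ with at most $(1+\delta)^3dt$ cells in which Eve can write any $t$ successive contents, marking $d+1$ new cells each time. She need not know the contents in advance.

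*Proof.* Let $g_1,\dots,g_d$ be the unit vectors and $g_0=(1,\dots,1)$. For $0\le i\le d$ and $z\in\mathbb Z_m$, the *class* $(i,z)$ consists of cells of weight $zg_i$. To add $(a_1,\dots,a_d)$ to the content, Eve chooses $z$ and marks one new cell in each of the classes $(0,z),(1,a_1-z),\dots,(d,a_d-z)$.

The *load* of a class is its number of marked cells. Consider the sum of $(1+\delta)^{\text{load}}$ over all classes. For uniform $z$ each class is used with probability $1/m$. So some $z$ multiplies the sum by at most $1+\delta/m$, and Eve chooses such a $z$. After at most $t$ writes, every class satisfies
$$(1+\delta)^{\text{load}}\le(d+1)m\,e^{\delta t/m}\le e^{\delta(1+\delta)t/m}.$$
As $\ln(1+\delta)\ge\delta/(1+\delta)$, it is enough to have $\lfloor(1+\delta)^2t/m\rfloor$ cells per class. There are $(d+1)m\le(1+\delta)dm$ classes. ∎

From now on the blocks consist of such registers, with $m$ a power of two and $2t\ge h+2$.

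**Lemma 3.** $f(x^a)=1$ for every $a$, and $f(x^y)=0$ for every $y$.

*Proof.* On $x^a$, Eve writes the colours given by $a$ and reads honestly.

On $x^y$, Adam challenges any unmarked cell that Eve lists. He interprets a stored colour $c$ of a variable $e$ as the value $y(e,c)$. He follows the pointers from the root until he meets a null pointer or a leaf, and then audits. Whatever Eve writes, one of the available equations is false, and he selects it.

He then keeps a rectangle in which the sum of the charges differs from the sum of the values on the edges leaving it. The whole grid has this property, and one half of such a rectangle has it too. At the end $\kappa$ is violated, so $x^y_{\kappa,\gamma}=0$. ∎

A path $\pi$ determines values for the unknowns. Let $\xi_u$ be the name of the next node if $u$ is an inner node of $\pi$. Let it be 1 at the leaf of $\pi$, and 0 off $\pi$. Let $\beta_{uv}$ be 1 on the edges of $\pi$ and 0 elsewhere. With the convention $0^{-1}=0$, put
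$$\lambda_{uv}=(\xi_u+\bar v)^{-1},\qquad\mu_{uv}=\beta_{uv}\xi_v^{-1},\qquad\mu=\xi_{u_0}^{-1}.$$
These values satisfy every equation except the leaf equation of $\pi$.

An *encoding* of $\pi$ is an assignment $z:V\to\mathbb F$ whose shares sum to these values and which satisfies all constraints outside the grid of that leaf equation. Encodings exist by the following fact, proved by removing the leaves of a spanning tree one at a time:

$(*)$ On a connected graph, any vertex charges with sum zero can be matched by suitable values on the edges.

**Lemma 4 (Switching).** Let the paths $\pi,\pi'$ agree up to level $i\le h$, and let $\Delta$ be the set of their nodes at levels $i,\dots,h$. Let $z'$ be an encoding of $\pi'$ and $j\in[q]$. Some encoding $z$ of $\pi$ differs from $z'$ only on variables of strand $j$ owned by nodes of $\Delta$, and on variables owned by the leaves of $\pi$ and $\pi'$.

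*Proof.* Correct the value of each unknown by changing its $j$-th share. Let $\Delta^+$ be $\Delta$ together with the two leaves. If $\xi_u$ changes, then $u\in\Delta^+$. If $\beta_{uv}$ changes, then $u,v\in\Delta^+$. Hence nodes of $\Delta^+$ own every changed share, and the grid of every equation containing a changed unknown.

Consider such an equation that holds for both paths. Its charges change only in row $j$ and column $j$, and the changes sum to zero. By $(*)$ the constraints can be restored using only the edges along that row and that column, which lie in strand $j$. Finally, if the leaves differ, use $(*)$ to solve afresh the grid of the leaf equation of $\pi'$. ∎

For a set $K$ of stems and an initial part $P$ of a stem, the *density* of $K$ under $P$ is the fraction of the stems extending $P$ that lie in $K$.

**Lemma 5.** Consider a sequence of sets of stems that starts with the empty set and ends with the set of all stems. Suppose each set has at most one element not in its predecessor. Then there are a set $K$ in the sequence and a stem $\tau^*$ with the following property. For every $0\le i<h$, the density of $K$ under the part of $\tau^*$ up to level $i$ lies in $[\eta,1-\eta]$, where $\eta=1/(8h)$.

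*Proof.* We construct initial parts $P_0,P_1,\dots$ and nested intervals of the sequence. At stage $i<h$, the density under $P_i$ rises by at least $1-4i\eta$ between the ends of the current interval. This holds at stage 0.

Say it rises from $\alpha$ to $\alpha'$. One step raises it by at most $1/w\le\eta$. Take the first index where it exceeds $\alpha'-\eta$, and the last earlier index where it is below $\alpha+\eta$. The new interval consists of the indices strictly between these two. There the density stays in $[\eta,1-\eta]$, and it rises by at least $1-4(i+1)\eta\ge1/2$.

The density under $P_i$ is the average of the densities under its one-node extensions. So one of them, $P_{i+1}$, has at least the same rise. Take $\tau^*=P_h$ and any set $K$ in the last interval. ∎

### 5.2 Monotone programs for $f$

Put
$$N=(n|\mathbb F|+1)^{|V|},\quad b=\lceil3\log N\rceil,\quad r=2b|V||\mathbb F|,\quad r_1=r|V||\mathbb F|,\quad\rho=8hw^3r_1.$$
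Since $|V|=O(hw^2q^2)$, we have $\rho\le(hq)^{c_0}\log n$ for an absolute constant $c_0$.

**Proposition 1.** A monotone program with $S$ registers that accepts every $x^a$ and rejects every $x^y$ has length $T\ge S^{-h}(n/\rho)^{qh}$.

The idea is that, for every colouring $a$, the program must at some moment depend on $qh$ colours of $a$ at once. A single moment can do this for very few colourings.

We may assume $T\le N$ and $n>\rho$, since otherwise the bound is immediate. A *gate* is an instruction, viewed as the function it computes. Initial register contents count as constant gates.

A *term* is a partial map from $V$ to $[n]\times\mathbb F$, so there are $N$ terms. It *holds* in $y$ if $y(e,c)=\alpha$ whenever it maps $e$ to $(c,\alpha)$. A *family* is a set of terms closed under extension, and it holds in $y$ if one of its members does. A family $\mathcal A$ is *closed* if it contains every term $\zeta$ such that, for uniform $y$,
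$$\Pr[\mathcal A\text{ holds}\mid\zeta\text{ holds}]\ge1-2^{-b}.$$
We *close* a family by adding such terms with their extensions, one at a time. This takes at most $N$ steps. Each step changes whether the family holds on at most a fraction $2^{-b}$ of the $y$.

Each gate $g$ receives a closed family $\mathcal A_g$, obtained by closing the following family.

- For the constants 0 and 1: the empty family and the family of all terms.
- For an input $x_{\kappa,\gamma}$: the terms giving the variables of $\kappa$ the colours $\gamma$ and values that satisfy $\kappa$.
- For $g'\wedge g''$ and $g'\vee g''$: the families $\mathcal A_{g'}\cap\mathcal A_{g''}$ and $\mathcal A_{g'}\cup\mathcal A_{g''}$.

**Lemma 6.** The family of the output gate is empty.

*Proof.* The closing steps together affect a set of $y$ of probability at most $TN2^{-b}\le1/N$. For any other $y$, induction on the gates shows that $g(x^y)=1$ whenever $\mathcal A_g$ holds in $y$. So the output family holds with probability at most $1/N$. But every term holds with probability at least $|\mathbb F|^{-|V|}>1/N$. ∎

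Let $\mathcal A$ be closed and $\zeta\notin\mathcal A$. A *completion* of $\zeta$ is a minimal term $\theta$, with domain disjoint from that of $\zeta$, such that $\zeta\cup\theta\in\mathcal A$.

**Lemma 7.** For each $j\ge1$, the term $\zeta$ has at most $r_1^{\,j}$ completions of size $j$.

*Proof.* Otherwise more than $r^j$ of them have the same domain and the same field values. View these as $j$-element sets of (variable, colour) pairs. Call a pair $(e,c)$ *present* if $y(e,c)$ is the common value at $e$. Pairs are present independently, with probability $1/|\mathbb F|$.

Take a maximal set $Y$ contained in more than $r^{j-|Y|}$ of these sets. Then $|Y|<j$. Removing $Y$ from the sets that contain it gives the *petals*. By maximality, any set $Z$ lies in at most a fraction $r^{-|Z|}$ of the petals.

Select pairs independently with probability $p=1/(b|\mathbb F|)$, and let $X$ count the fully selected petals. For independent uniform petals $P,P'$,
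$$\frac{\mathbb E[X^2]}{\mathbb E[X]^2}=\mathbb E\big[p^{-|P\cap P'|}\big]\le\mathbb E\sum_{Z\subseteq P}(pr)^{-|Z|}\le\Big(1+\frac1{2|V|}\Big)^j<2.$$
Hence $\Pr[X>0]\ge1/2$. The present pairs can be coupled to contain the union of $b$ independent selections. So some petal is fully present with probability at least $1-2^{-b}$.

Give $Y$ the common field values. The petals use no variable of $\zeta\cup Y$, so the estimate remains valid conditionally on this term holding. Since $\mathcal A$ is closed, $\zeta\cup Y\in\mathcal A$. This contradicts the minimality of the completions. ∎

A colouring $a$ and an assignment $z$ form a total term $(a,z)$. Given $a$, say that $U\subseteq V$ *certifies* a pair $(g,\pi)$ if $(a,z)|_U\in\mathcal A_g$ for every encoding $z$ of $\pi$. A list of pairs is *expensive* for $a$ if no set of fewer than $qh$ variables certifies all those pairs in the list that $V$ certifies.

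**Lemma 8.** A fixed list of at most $hw$ pairs is expensive for a uniform colouring with probability at most $2(2hwr_1/n)^{qh}$.

*Proof.* Fix an order on assignments, and suppose the list is expensive for $a$. Start with $U=\emptyset$ and repeat the following while $|U|<qh$.

Choose a pair $(g,\pi)$ certified by $V$ but not by $U$. Let $z$ be the first encoding of $\pi$ such that $\zeta=(a,z)|_U\notin\mathcal A_g$. Since $(a,z)\in\mathcal A_g$, the term $\zeta$ has a completion $\theta\subseteq(a,z)$. Record the pair and $\theta$, and add the domain of $\theta$ to $U$.

The record so far determines $U$ and $a|_U$. Together with the next pair, these determine $z$ and $\zeta$, so $z$ need not be recorded. By Lemma 7, a round adding $j$ variables has at most $(hwr_1)^j$ possible entries. A total $u$ can be split into rounds in fewer than $2^u$ ways. So at most $(2hwr_1)^u$ records have total size $u$.

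Each such record fixes $u$ colours, and is consistent with a fraction $n^{-u}$ of the colourings. Sum over $u\ge qh$, using $2hwr_1/n\le1/2$. ∎

**Proof of Proposition 1.** Fix a colouring $a$ for the first three steps.

*Step 1: measuring progress.* If $g(x^a)=0$, let $K_g=\emptyset$. Otherwise let $K_g$ be the set of paths having an encoding $z$ with $(a,z)\notin\mathcal A_g$. These sets have three properties.

- If $g$ is $g'\wedge g''$ or $g'\vee g''$, then $K_g\subseteq K_{g'}\cup K_{g''}$. Indeed, let $g(x^a)=1$. For a conjunction, both arguments accept $x^a$ and $\mathcal A_g\supseteq\mathcal A_{g'}\cap\mathcal A_{g''}$. For a disjunction, one argument accepts $x^a$ and its family is contained in $\mathcal A_g$.
- For a constant, $K_g$ is empty. For an input $x_{\kappa,\gamma}$, all paths of $K_g$ have the same leaf, since each has an encoding that violates $\kappa$.
- For the output, $K_g$ contains all paths, by Lemma 6.

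For a stem $\tau$, let $c_g(\tau)$ be the fraction of leaves $v$ with $\tau v\in K_g$. Let $H_t$ be the set of stems $\tau$ such that $c_g(\tau)>1/3$ for some gate $g$ held in a register after instruction $t$. Let $g_t$ be the gate of instruction $t$, and put
$$H_t^+=H_{t-1}\cup\{\tau:c_{g_t}(\tau)>1/3\}\supseteq H_t.$$

Form a sequence of sets of stems as follows. Start with $H_0=\emptyset$ and add stems one at a time to reach $H_1^+$. Pass to $H_1$, add stems one at a time to reach $H_2^+$, and so on. The last set, $H_T^+$, contains all stems. Lemma 5 gives $K$ and $\tau^*$, with $H_{t-1}\subseteq K\subseteq H_t^+$ for some $t\in[T]$.

Let $G_t$ consist of $g_t$ and the gates held after instruction $t-1$. This set has at most $S+1$ elements and depends only on $t$. We have:

- if $\tau'\in K$, then $c_g(\tau')>1/3$ for some $g\in G_t$;
- if $\tau\notin K$, then $c_g(\tau)\le2/3$ for all $g\in G_t$.

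The second statement holds because the stored gates have $c_g(\tau)\le1/3$, and $g_t$ is a constant, an input, or a combination of two stored gates.

*Step 2: disjoint side paths.* For $i=0,\dots,h-1$ in turn, choose stems $\tau_i\notin K$ and $\tau'_i\in K$ that agree with $\tau^*$ up to level $i$. At later levels, require them to avoid the nodes of $\tau^*$ and of the stems chosen for smaller $i$.

At most $2h$ nodes per level are forbidden. This excludes at most a fraction $2h^2/w\le1/(16h)$ of the extensions. By Lemma 5, at least a fraction $1/(16h)\ge1/w$ of the extensions remains available for each choice.

Let $\Delta_i$ be the set of nodes of $\tau_i$ and $\tau'_i$ at levels $i,\dots,h$. These sets are pairwise disjoint. Choose $g^{(i)}\in G_t$ with $c_{g^{(i)}}(\tau'_i)>1/3$.

*Step 3: an expensive list.* We claim that the list of the $hw$ pairs $(g^{(i)},\tau_iv)$, for $i<h$ and all leaves $v$, is expensive for $a$. Suppose a set $U$ with $|U|<qh$ shows otherwise. Fix $i$ and write $g=g^{(i)}$. Since $K_g$ is non-empty, $g(x^a)=1$.

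As $w/3>|U|$, there are leaves $v,v'$ that own no variable of $U$ and satisfy $\tau_iv\notin K_g$ and $\tau'_iv'\in K_g$. So $U$ certifies $(g,\tau_iv)$, and some encoding $z'$ of $\tau'_iv'$ has $(a,z')\notin\mathcal A_g$.

Suppose that, for some $j$, no variable of $U$ in strand $j$ is owned by a node of $\Delta_i$. Lemma 4 gives an encoding $z$ of $\tau_iv$ that agrees with $z'$ on $U$. Then $(a,z')|_U=(a,z)|_U\in\mathcal A_g$, so $(a,z')\in\mathcal A_g$, a contradiction.

Thus each $\Delta_i$ owns at least $q$ variables of $U$. Hence $|U|\ge qh$, which proves the claim.

*Step 4: counting.* Draw a stem $\tau^*$ uniformly. For each $i<h$, draw $\tau_i$ independently and uniformly among the stems that agree with $\tau^*$ up to level $i$. This experiment does not depend on $a$.

Consider the event that some $t$ and some $g^{(0)},\dots,g^{(h-1)}\in G_t$ make the list of Step 3 expensive. For every $a$, Steps 1–3 show that it has probability at least $w^{-h}\cdot w^{-h}$. For every fixed outcome of the experiment, Lemma 8 and a union bound limit its probability over $a$. Therefore
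$$w^{-2h}\le T\,(S+1)^h\cdot2\,(2hwr_1/n)^{qh}.$$
Since $2(S+1)^hw^{2h}\le S^h(4w^2)^{qh}$, we obtain $T\ge S^{-h}(n/\rho)^{qh}$. ∎

### 5.3 The trade-off

**Theorem 1 (Upper bound).** Let $\varphi$ be an ATL⁺ formula in negation normal form with at most $k$ goals directly under each quantifier, and let $1\le\ell\le k$. On a finite CGM $\mathcal M$ it can be model checked in space $2^\ell\,\mathrm{poly}(|\mathcal M|,|\varphi|,k)$ and time
$$\Big(44\,\frac k\ell\,\log\frac{8k}\ell\Big)^k\mathrm{poly}(|\mathcal M|,|\varphi|,k).$$
For each frame, the algorithm yields a monotone program within the same bounds.

**Proof of Theorem 1.** Lemma 1 gives correctness. A fixpoint is reached within as many iterations as there are states, and each iteration uses only conjunctions and disjunctions. The sequence of operations does not depend on the labelling.

A table has at most $\sum_{i\le j}\binom ki2^i\le D$ entries, where $D=(2ek/j)^j$. At most $k+1$ tables are allocated at once, and there are at most $(k+1)D^{k/j}$ calls.

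Put $L=2\log(8k/\ell)$ and $j=\max(1,\lfloor\ell/L\rfloor)$. If $j=1$, then $D$ is polynomial. Otherwise
$$\log D\le(\ell/L)\log(2ekL/\ell)\le\ell,$$
because $\log(2ek/\ell)\le L/2$ and $\log L\le L/2$. This gives the space bound. Since $j\ge\ell/(2L)$, the time is at most a polynomial times $2^\ell(4ekL/\ell)^k\le(8ekL/\ell)^k$. ∎

**Theorem 2 (Lower bound for monotone programs).** For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For all integers $k\ge2$ and $\log k\le\ell\le k/c$, there is a turn-based two-agent frame with at most $k^c$ states on which every monotone program checking $\varphi_k$ at the initial state, with at most $2^\ell$ registers, has length at least
$$(k/\ell)^{(1-\varepsilon)k}.$$

**Proof of Theorem 2.** We choose the parameters of the frame of Section 3.4. Put $\delta=\varepsilon/12$ and $d=\lceil1/\delta\rceil$.

Let $n=2^{\lceil c_1\log k\rceil}$, where $c_1$ depends only on $\delta$ and is large enough that
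$$k^{2c_0}\log n\le n^\delta\qquad\text{and}\qquad d\log k\le\delta\log n.$$
Let $q\ge1$ be the least power of two such that $B=q\log n\ge\ell/\delta$. As $\ell\ge\log k$, we have $B=O_\delta(\ell)$. So $R=k/B$ exceeds any prescribed constant once $c$ is large, and we assume this below.

Put $t=\lfloor(1-8\delta)R\log R/2\rfloor$ and $h=2t-2$. Let $m$ be the largest power of two not exceeding $R^{1-\delta}$. Then Lemma 2 applies, $\log m\ge(1-2\delta)\log R$, and $h,q,m\le k$.

*Cells.* Each block is written at most $t$ times. It needs $\lceil B/(d\log m)\rceil\le(1+\delta)B/(d\log m)$ registers. The number of cells in the two blocks is thus at most
$$(1+\delta)^4\frac{2tB}{\log m}\le(1+\delta)^4\,\frac{1-8\delta}{1-2\delta}\,k\le e^{-2\delta}k\le(1-\delta)k.$$
The scratch area has $12B<\delta k$ cells. So fewer than $k$ cells are used, as required.

*States.* A state records the last two nodes, the position in the current step, the selected equation and rectangle, and the at most $10\log n$ bits read so far. During a read it also records the last cell listed, the number of cells listed, and a partial sum with at most $m^d$ values. These data determine where each colour is stored and how often each register has been written. Hence there are $k^{O_\delta(1)}$ states, with an exponent independent of $\ell$.

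*Length.* We have $\rho\le n^\delta$ and $\ell\le\delta B$. Proposition 1 gives
$$\log T\ge h\big((1-\delta)B-\ell\big)\ge(1-2\delta)hB\ge(1-11\delta)\,k\log R\ge(1-12\delta)\,k\log(k/\ell).\qquad∎$$

**Corollary 1.** The following hold for monotone programs checking $\varphi_k$.

1. For each $\varepsilon>0$ and all large $k$, there is a frame of size polynomial in $k$ on which every program with at most $k^{\log k}$ registers has length at least $(k!)^{1-\varepsilon}$.
2. For each constant $C\ge1$ and all large $k$, there is a frame of size polynomial in $k$ on which every program of length at most $C^k$ has $2^{\Omega(k)}$ registers.

*Proof.* For the first item apply Theorem 2 with $\varepsilon/2$ and $\ell=\lceil\log^2k\rceil$. For the second take $\varepsilon=1/2$ and $\ell=\lfloor k/C'\rfloor$, where $C'>\max(c,C^2)$. ∎

**Theorem 3 (Lower bound for derivations).** For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For all integers $k\ge2$ and $\log k\le\ell\le k/c$, every derivation of $\varphi_k$ at the initial state of $\mathcal N_k$ that stores at most $2^\ell$ clauses has at least $(k/\ell)^{(1-\varepsilon)k}$ steps.

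**Proof of Theorem 3.** When a clause is added, select in it an assertion that follows by an elementary step from those selected in the stored clauses. All selected assertions are true.

Let $A\subseteq[k]$ and $r=|A|$. Say that a true assertion $s\vdash\Psi$ *represents* $A$ if every play in $\Psi$ has a state $d_{r,*}$ as its first or second state, and afterwards visits all $p_i$ with $i\notin A$.

An assertion represents at most one set. Indeed, $s$ determines $r$. If $r<k$, a strategy enforcing $\Psi$ must accept in round $r$ every proposal $i\notin A$. It must object to every $i\in A$, since otherwise Adam continues with distinct proposals outside $A$ and an atom is missed. So the strategy determines $A$.

Call $A$ *present* if the selected assertion of some stored clause represents it, and *created* at a step that makes it present. If $A\ne[k]$ is created, then every $A\cup\{i\}$ with $i\notin A$ was present before that step. To see this, examine the elementary steps.

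- An axiom cannot represent $A$.
- If the result of a weakening, or of an unfolding at one of Eve's states, represents $A$, then so does its premise.
- In an unfolding at $d_{r,*}$, take the premise at $e_{r,i}$ with $i\notin A$. All its plays visit $p_i$, so they pass to $d_{r+1,i}$. Hence it represents $A\cup\{i\}$.

The last clause represents $\emptyset$. It follows that every subset of $[k]$ is created at some time.

Let $S=2^\ell$. Call an interval of steps *$r$-full* if at least $2S$ distinct sets of size $r$ are created in it. The whole derivation is $(\ell+1)$-full, since $\binom k{\ell+1}\ge2S$.

Take $2S$ sets created in an $r$-full interval, together with their one-element extensions. These are $M\le2S(k+1)$ vertices of the Boolean cube, spanning at least $2S(k-r)$ edges. Any $M$ vertices of the cube span at most $\frac12M\log M$ edges [14]. Since $\log M\le4\ell$, we get $M\ge S(k-r)/\ell$.

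All the extensions are present at some time in the interval, and at most $S$ are present at its start. So at least $S((k-r)/\ell-3)$ of them are created in it. If $k-r\ge10\ell$, the interval therefore contains at least $(k-r)/(4\ell)$ disjoint $(r+1)$-full intervals.

Iterate this for $\ell+1\le r\le(1-\varepsilon/2)k$. The derivation has at least
$$\big(\varepsilon k/(8\ell)\big)^{(1-\varepsilon/2)k-\ell-1}$$
steps, which is at least $(k/\ell)^{(1-\varepsilon)k}$ when $c$ is large. ∎

## 6 Conclusions and related work

For monotone model checking of ATL⁺, depth-first search over small tables has the optimal exponent, from polynomial space up to space $2^{k/c}$. The derivations of Definition 3 obey the same lower bound, whatever their search order and whichever lemmas they keep. The question came from the complexity discussion in [6], but our proofs use no result of that paper.

The algorithm combines familiar ideas. Recording the status of each goal underlies the game semantics of [12] and the algorithms for generalised reachability in [9, 4]. Mixing tabulation with recursion is known for permutation problems [13, 16]. Our main contribution is the matching lower bound.

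Beame, Beck and Impagliazzo [3] proved superpolynomial time–space trade-offs for resolution that persist when the space exceeds the input size. Edmonds, Poon and Achlioptas [8] proved tight trade-offs for graph reachability in a restricted machine model, with sublinear space. For monotone circuits, [7, 11] give trade-offs between size and depth in which the depth exceeds the input size. Theorem 2 concerns size and space. It allows space exponential in a power of the input size, and its exponent is sharp. We know of no published lower bound of this kind for a model checking problem.

Several ingredients are borrowed.

- Reusing write-once memory is due to Rivest and Shamir [21].
- The inputs $x^a$ and $x^y$ follow the lifting constructions of [19, 10].
- Closed families come from Razborov's approximation method [20], in the probabilistic form of Rossman [22]. Lemma 7 is a robust sunflower argument in the style of [22, 2], and sunflowers were used for lifting in [18].
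- The grid constraints are Tseitin constraints, as in [3]. Splitting products into shares follows the private circuits of [15].
- The interval counting in Theorem 3 is a classical pebbling argument; see [17].

Two steps make these ingredients give a sharp bound on small models. Lemma 8 certifies all encodings of a path without having to describe any of them. Lemmas 4 and 5 then make every level of the game contribute a full block of colours.

Our lower bounds do not cover algorithms that use cancellation, such as inclusion–exclusion. Whether these can check ATL⁺ in polynomial space substantially faster than $k!$ is not settled here.
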